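# Exact Propagation of Independent 2-Monotone Replicates: Finite-Dimensional Messages Force Belief Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a stationary sequence of finite-valued variables with a 2-monotone joint lower probability. Suppose that lower and upper probabilities both multiply across disjoint sets of variables. This paper shows that linear messages of a fixed finite dimension can carry exact bounds across every eight-state separator if and only if the joint is the Möbius power of a belief function. Consequently, a continuous finite-dimensional conjugate family of 2-monotone lower probabilities, containing the precise distributions and with both bounds multiplicative, consists only of belief functions. If only the lower bound must multiply, there is a conjugate family that admits negative Möbius masses and uses $N^4$ numbers on $N$ states.

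## 1 Introduction

Let $\underline P$ be a 2-monotone lower probability and $\overline P$ its upper probability. When $\underline P(E)>0$, the sharp lower bound on the posterior of $A$ is

$$\underline P(A|E)=\frac{\underline P(A\cap E)}{\underline P(A\cap E)+\overline P(\bar A\cap E)}. \qquad (1)$$

Inference in a graphical model therefore comes down to passing unconditional bounds across the separators of a junction tree.

Chrisman [4] did this by storing the Möbius and commonality transforms as internal representations and requiring both to be Markov. He regarded this requirement as a serious limitation. He called for frameworks that assemble joint models from local pieces, and for conjugate parametric representations. Both requests lead to one question. If the internal representation may be chosen freely, and the Markov requirement is weakened to the product rule for the two bounds, how much of the 2-monotone class can be propagated exactly?

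Several lines of work bear on this question. Shenoy and Shafer [14] gave axioms for local computation, which belief functions satisfy. Axiomatic derivations of Dempster's rule, such as [11], start from belief functions and take the combination to be a function of them. Independence for lower probabilities and capacities is studied in [6, 10, 15]. Credal networks have exact algorithms in special cases [5, 7] and are hard in others [13], but their joint lower probabilities are generally not 2-monotone. Closest in technique is the work of Bérczi et al. [1, 2] on tensor products of submodular functions. They show that having a product with one particular three-element matroid imposes strong linear-algebraic constraints. None of these works bounds from below the size of an arbitrary internal representation.

This paper answers the question for frameworks that allow a local model to be replicated. Belief functions are not the only 2-monotone lower probabilities with independent 2-monotone replicates. They are, however, the only ones whose replicates admit exact linear messages of finite dimension (Theorem 1). The theorem assumes no formula for the joint, and it does not assume that a message is determined by the bounds on the separator. A message must only be independent of what will be asked on the other side. Theorem 2 extends the result to continuous nonlinear parametrizations that contain the precise distributions. Theorem 3 gives a polynomial-size family that escapes it by giving up the product rule for the upper bound.

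## 2 Lower Probability

A *2-monotone lower probability* on an algebra of events is an increasing set function $\underline P$, equal to 0 on the empty set and 1 on the whole space, with

$$\underline P(A)+\underline P(B)\le \underline P(A\cup B)+\underline P(A\cap B).$$

Its upper probability is $\overline P(A)=1-\underline P(\bar A)$. On a finite space, the Möbius transform $m$ is defined by $\underline P(A)=\sum_{X\subset A}m(X)$. When $m\ge 0$, $\underline P$ is a *belief function*.

Since $\overline P$ is increasing and submodular, it obeys the basic inequalities of entropy, and we borrow that notation. Commas between events denote unions, and juxtaposition denotes intersection. Put

$$H(A)=\overline P(A),\qquad H(A|K)=H(A,K)-H(K),\qquad I(A;B|K)=H(A|K)-H(A|B,K).$$

Thus $H(A|K)$ is an increment, not a conditional probability. It increases with $A$ and decreases with $K$. The quantity $I(A;B|K)$ is non-negative and symmetric in $A$ and $B$. On a finite space,

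$$I(A;B|K)=\sum\{m(X): X \text{ meets } A,\ X \text{ meets } B,\ X\cap K=\emptyset\}. \qquad (2)$$

The chain rule $I(A;B,C|K)=I(A;B|K)+I(A;C|B,K)$ shows that $I$ increases with its first two arguments. It also shows that

$$I(A;B|K)=0\ \Longrightarrow\ I(A;B|K,A_0,B_0)=0\quad\text{for } A_0\subset A,\ B_0\subset B. \qquad (3)$$

To work *relative to a base* $K$ is to use $H(\cdot|K)$ in place of $H$. The inequalities above remain valid. A *triple* consists of three events $(p,q,r)$ and a base, and its quantities are always taken relative to that base. A triple is *reinforcing* if

$$I(p;q|r)>I(p;q).$$

By (2), a belief function has no reinforcing triple.

## 3 Joint Lower Probability

Let $\mathbf x_i$, $i\in\mathbb Z$, be variables with values in a finite set $\Omega$. An event is a subset of $\Omega^{\mathbb Z}$ that depends on finitely many variables.

**Definition 1** *An* independent sequence *is a shift-invariant 2-monotone lower probability on these events such that, whenever $A$ and $A'$ depend on disjoint sets of variables,*

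$$\underline P(AA')=\underline P(A)\,\underline P(A'),\qquad \overline P(AA')=\overline P(A)\,\overline P(A'). \qquad (4)$$

Factorization of the two bounds goes back to [15]. It follows from the Markov condition of [4] for disconnected components.

One example is the *Möbius power* of a belief function $m$ on $\Omega$. On any $n$ variables, it gives mass $m(X_1)\cdots m(X_n)$ to the set $X_1\times\cdots\times X_n$.

Other examples come from tensor products of vector configurations [1, 12]. Let $\Omega=\{(1,0),(0,1),(1,1)\}\subset\mathbb R^2$, and for $A\subset\Omega^n$ put

$$\overline P(A)=2^{-n}\dim\operatorname{span}\{x_1\otimes\cdots\otimes x_n: x\in A\}. \qquad (5)$$

This function is submodular. For subspaces $U\subset V$ and $U'\subset V'$, dimensions multiply in $U\otimes U'$ and codimensions multiply in $U\otimes V'+V\otimes U'$, so (4) holds. The marginal states that each of three outcomes has probability at most $1/2$. It has $m(\Omega)=-1/2$, so Definition 1 alone does not force belief functions.

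From here through Section 4 we work in an independent sequence. Primed and unprimed events depend on disjoint sets of variables.

**Lemma 1** *For all events $A,K$ and $A',K'$,*

$$I(A;A'|AA',K,K')=0, \qquad (6)$$

$$H(AA'|K,K')=H(A|K)\,H(A'|K'). \qquad (7)$$

*Proof.* The lower product rule, applied to complements, gives

$$1-H(C,C')=(1-H(C))(1-H(C')).$$

Together with the upper product rule, this gives $I(C;C'|CC')=0$. Take $C=A\cup K$ and $C'=A'\cup K'$, and use (3) to adjoin $K$ and $K'$ to the last argument. This proves (6).

By (6), the left side of (7) equals $H(A|K,K')+H(A'|K,K')-H(A,A'|K,K')$. Put $u=1-H(K)$ and $v=1-H(A,K)$, and define $u',v'$ likewise. The expression becomes

$$(u-v)u'+u(u'-v')-(uu'-vv')=(u-v)(u'-v'). \qquad\square$$

By induction, (7) extends to any number of factors. When events on disjoint sets of variables have their own bases, an expression that mixes them is taken relative to the union of the bases. A *copy* of a triple is a translate of it, base included, onto fresh variables.

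**Lemma 2** *Relative to any bases, $I(pq';qp'|pp')=0$, and*

$$\varepsilon(p,q;p',q'):=I(pp';qq')-I(p;q)\,I(p';q')=I(pq';qp'|pp',qq')\ \ge 0. \qquad (8)$$

*Proof.* The first claim follows from (6), because $pq'\subset p$ and $qp'\subset p'$.

Let $a=H(p)$, $b=H(q)$ and $s=H(p,q)$, with primed analogues. The first claim with the letters permuted, together with (7), gives

$$H(pp',pq',qq')=as'+sb'-ab',\qquad H(pp',qp',qq')=sa'+bs'-ba'.$$

The union of all four products has value $ss'$, and $H(pp',qq')=aa'+bb'-I(pp';qq')$. Substituting these values,

$$I(pq';qp'|pp',qq')=I(pp';qq')-(a+b-s)(a'+b'-s'). \qquad\square$$

**Proposition 1** *An independent sequence with no reinforcing triple is the Möbius power of a belief function.*

*Proof.* Take two disjoint finite sets of variables, with state spaces $S$ and $T$. Consider points $y=(s,t_1)$, $z=(s_1,t)$ and $c=(s,t)$, where $s_1\ne s$ and $t_1\ne t$. By (6), $I(y;z|c)=0$. No triple is reinforcing, so $I(y;z|K)=0$ for every $K\ni c$. By (2) and induction on $|X|$, $m(X)=0$ whenever $X$ contains $y$ and $z$ but not $c$.

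Every set that is not a product $A\times B$ is of this kind for some $y,z,c$. So $m$ is carried by products. Möbius inversion of (4) gives $m(A\times B)=m(A)m(B)$. Hence the masses on any $n$ variables are products of the marginal masses.

It remains to prove $m\ge0$. For $Y\subset C\subset\Omega^n$, consider the sums

$$\Delta(Y,C)=\sum_{Y\subset X\subset C}m(X),$$

which are used in [3] to describe orders of monotonicity. We show that $\Delta\ge0$ by induction on $|Y|$, for all $n$ at once. For $|Y|=1$ this is monotonicity of $\underline P$.

Suppose it holds for size $k$, but $\Delta(Y,C)<0$ with $|Y|=k+1$. Remove one point of $Y$ from both sets, obtaining $Z\subset C_0$. Then

$$\alpha:=\Delta(Z,C_0)>\beta:=\Delta(Z,C)\ge 0.$$

Replacing $C_0$ and $C$ by their $j$-th Cartesian powers, and $Z$ by the diagonal of its power, replaces $\alpha,\beta$ by $\alpha^j,\beta^j$. So we may assume $\alpha>2\beta$.

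Let $R=(C\times C_0)\cup(C_0\times C)$. A non-empty product set lies in $R$ exactly when it lies in one of the two terms. The diagonal $Z_2$ of $Z\times Z$ has $k$ points, yet

$$\Delta(Z_2,R)=2\alpha\beta-\alpha^2<0.$$

This contradiction completes the induction. Finally, $m(Y)=\Delta(Y,Y)\ge0$. $\square$

## 4 Propagation

Call an event a *left event* if it depends on variables with $i<0$, and a *right event* if it depends on variables with $i\ge0$. A *$k$-state separator* is a partition $(A_1,\dots,A_k)$ of the space into left events, some of which may be empty. It represents a variable computed from the left half of a model. An event that depends on the left half only through this variable has the form $\bigcup_s A_sB_s$, where the $B_s$ are right events.

**Definition 2** *A sequence has* messages of dimension $d$ for $k$-state separators *if there are vectors $\mu(A_1,\dots,A_k)$ and $\nu(B_1,\dots,B_k)$ in $\mathbb R^d$ such that*

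$$\overline P\Big(\bigcup_s A_sB_s\Big)=\langle\mu(A_1,\dots,A_k),\ \nu(B_1,\dots,B_k)\rangle$$

*for all $k$-state separators and all lists of $k$ right events.*

Equivalently, the matrix of these upper probabilities has rank at most $d$. It is a connection matrix in the spirit of [8]. The maps $\mu$ and $\nu$ need not be computable. Complementing the $B_s$ shows that the same message also determines the lower probabilities.

**Theorem 1** *For an independent sequence, the following are equivalent.*

1. *It has messages of some finite dimension for eight-state separators.*
2. *It is the Möbius power of a belief function.*
3. *For every $k$, it has messages of dimension $2^k-1$ for $k$-state separators.*

Thus either the Möbius table of the separator is enough, or no finite linear table is.

Clearly 3 implies 1. To see that 2 implies 3, let $\mu_\sigma$ be the total mass of the left sets that meet exactly those $A_s$ with $s\in\sigma$. Let $\nu_\sigma=\overline P(\bigcup_{s\in\sigma}B_s)$. Here $\sigma$ ranges over the non-empty subsets of $\{1,\dots,k\}$.

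The rest of this section proves that 1 implies 2. A reinforcing triple is refined until $p$ and $q$ behave like two vertices and $r$ like an edge between them. Products of such triples encode connectivity in a graph, and connectivity yields matrices of unbounded rank.

### 4.1 Refinement of Triples

For a triple with $H(p)>0$, put

$$b=\frac{I(p;q)}{H(p)},\qquad x=\frac{H(p|r)}{H(p)},\qquad y=\frac{H(p|q,r)}{H(p)}.$$

Place copies $(p_i,q_i,r_i)$ of it from left to right. Its *$n$-th series triple* is

$$(p_1\cdots p_n,\ \ q_1\cup\dots\cup q_n,\ \ r_1\cdots r_n),$$

with ratios $b_n,x_n,y_n$. By (7), $1-b_n=(1-b)^n$. Also $1-b-y=I(p;r|q)/H(p)$. So (8), with each $q_i$ adjoined to its base, gives $1-b_n-y_n\ge(1-b-y)^n$. Therefore

$$b_n\le nb,\qquad y_n\le ny. \qquad (9)$$

**Lemma 3** *Suppose there is a reinforcing triple. Then there is $c>0$ such that, for every $\delta>0$, some triple has*

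$$t:=H(p,q,r)>0,\qquad I(p;q)\le\delta t,\qquad I(p;q|r)\ge ct.$$

*Proof.* Suppose first that $\varepsilon(p,q;p',q')>0$ for some events and bases. Take the triple $(pq',qp',qq')$, with $pp'$ adjoined to the base. By Lemma 2, this one triple serves for every $\delta$.

We may therefore assume that $\varepsilon$ always vanishes:

$$I(pp';qq')=I(p;q)\,I(p';q')\quad\text{relative to all bases.} \qquad (10)$$

Let $(A,B,R)$ be reinforcing, with $\alpha=I(A;B|R)>\beta=I(A;B)$. Fix $0<\eta<1$.

*Step 1.* Form $(p,q,r)=(A_1\cdots A_n,\ B_1\cdots B_n,\ R_1\cup\dots\cup R_n)$ from $n$ copies. By (10), $I(p;q)=\beta^n$ and $I(p;q|r)=\alpha^n$. For large $n$,

$$I(p;q)\le\eta\, I(p;q|r).$$

*Step 2.* We next make $\pi=H(p|q,r)$ small as well. Suppose $\pi>0$. Take a primed copy of the triple, and put $X=q\cup r$ and $a=H(p)$. For any event $W$,

$$\begin{aligned}I(X;X'|W,pp')-I(X;X'|W)={}&H(pp'|X,W)+H(pp'|X',W)\\&-H(pp'|X,X',W)-H(pp'|W).\end{aligned} \qquad (11)$$

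For $W=XX'$, equations (7) and (10) evaluate the right side as

$$2a\pi-\pi^2-\big(a^2-(a-\pi)^2\big)=0.$$

By (6), both terms on the left then vanish. By (3), they also vanish for $W=XX'\cup Y\cup Y'$, where $Y\subset X$ and $Y'$ is its copy. For this $W$, equations (11) and (7) give

$$H(pp'|XX',Y,Y')=\pi\,\big(2H(p|Y)-\pi\big).$$

Now replace the triple by $(pp',\ q\cup q',\ r\cup r')$, with $XX'$ adjoined to the base. Take $Y=\emptyset,q,r,X$ in the last formula. Both $I(p;q)$ and $I(p;q|r)$ are multiplied by $2\pi$, whereas $H(p|q,r)$ is multiplied by $\pi$. After finitely many repetitions, $H(p|q,r)\le\eta I(p;q|r)$, and the inequality of Step 1 still holds.

Since $0<I(p;q|r)\le H(p|r)$, we now have $x>0$ and $b,y\le\eta x$.

*Step 3.* Pass to the $n$-th series triple, with $n=\lceil\eta^{-1/2}/x\rceil$. By (9), $b_n,y_n\le2\sqrt\eta$. By (10), $1-x_n=(1-x)^n\le\exp(-\eta^{-1/2})$. As $\eta$ was arbitrary, for every $\gamma>0$ there is a triple with $a=H(p)>0$ and

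$$I(p;q)\le\gamma a,\qquad I(p;r)\le\gamma a,\qquad H(p|q,r)\le\gamma a.$$

*Step 4.* We use this triple to remove the overlap of $A$ and $B$. This is an approximate version of the use of the three-element matroid in [1, 2]. Place the triple on variables disjoint from those of $(A,B,R)$. For events $U,V$ on its variables, (7) and (10) give

$$H(AU,BV)=(H(A)-\beta)H(U)+(H(B)-\beta)H(V)+\beta H(U,V). \qquad (12)$$

All three coefficients lie in $[0,1]$. Put $J=Aq\cup Br$. Apply (12) with $U\in\{q,\,p\cup q\}$ and $V\in\{r,\,p\cup r\}$ to obtain

$$I(Ap;Bp|J)=\beta H(p|q,r)\le\gamma a.$$

Apply (12) to $J$, with and without $p$ adjoined to the base, to obtain

$$I(p;J)=(H(A)-\beta)I(p;q)+(H(B)-\beta)I(p;r)+\beta I(p;q,r)\le(\beta+2\gamma)a.$$

By the chain rule,

$$\alpha a=I(Ap;Bp|Rp)\le I(Ap;J|Rp)+I(Ap;Bp|Rp,J),$$

and $I(Ap;J|Rp)\le I(p;J)$. Put $c=(\alpha-\beta)/2$ and take $\gamma\le c/2$. Then $I(Ap;Bp|Rp,J)\ge ca$.

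The triple $(Ap,Bp,Rp)$, with $J$ adjoined to the base, therefore has $ca\le t\le a$. It satisfies the lemma once also $\gamma\le c\delta$. $\square$

A limit makes the first inequality exact. Say that a sequence has *property $R_d$* if the matrix with entries $H(\bigcup_{s=1}^6A_sB_s)$ has rank at most $d$. Its rows are indexed by lists of six disjoint left events, which need not cover the space. Its columns are indexed by lists of six right events.

**Lemma 4** *Suppose an independent sequence has a reinforcing triple and has messages of dimension $d$ for eight-state separators. Then some independent sequence has property $R_d$ and contains events with $I(p;q)=0<I(p;q|r)$, relative to the empty base.*

*Proof.* Take a triple from Lemma 3, translated to depend on variables $0,\dots,N-1$. Let $(p_i,q_i,r_i)$, with base $K_i$, be its translate by $iN$. Put $D_i=p_i\cup q_i\cup r_i$.

Let $\Sigma$ be the set of the seven membership patterns that a point of $D_i$ can have in $p_i,q_i,r_i$. An event $A\subset\Sigma^{\mathbb Z}$ that depends on a finite set $F$ of positions corresponds to a subset of $\bigcap_{i\in F}D_i$. Define

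$$H^*(A)=t^{-|F|}\,H\Big(A\ \Big|\ \bigcup_{i\in F}K_i\Big).$$

By (7), this does not depend on the choice of $F$. It is normalized, increasing, submodular and shift-invariant. For events on disjoint sets of positions, (7) and (6) give

$$H^*(AA')=H^*(A)H^*(A'),\qquad H^*(A,A')=H^*(A)+H^*(A')-H^*(AA').$$

These two equations are equivalent to (4), so $H^*$ defines an independent sequence.

Any finite submatrix in the definition of $R_d$ involves only positions $-n,\dots,n-1$, for some $n$. Let $K$ and $K'$ be the unions of the bases at the negative and the non-negative positions in this range. In the original sequence, take the eight-state separator and the list of right events

$$(A_1\setminus K,\dots,A_6\setminus K,\ K,\ \text{the remainder}),$$

$$(B_1\cup K',\dots,B_6\cup K',\ \text{the whole space},\ K').$$

Together they describe the event $K\cup K'\cup\bigcup_sA_sB_s$. Let $\mu$ and $\nu$ be their vectors, and let $\nu_0$ be the value of $\nu$ when every $B_s$ is empty. Then

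$$H^*\Big(\bigcup_sA_sB_s\Big)=t^{-2n}\langle\mu,\nu-\nu_0\rangle,$$

so $H^*$ has property $R_d$.

In $H^*$ we have $I(p_0;q_0)\le\delta$ and $I(p_0;q_0|r_0)\ge c$. There are only countably many events, so $H^*$ converges pointwise along some sequence $\delta\to0$. The conditions of Definition 1 pass to the limit, as does the vanishing of all minors of order $d+1$. $\square$

### 4.2 Amplification

All triples now have the empty base. The next lemma uses finite rank to show that two small effects can interact only at second order.

**Lemma 5** *In the sequence given by Lemma 4, there is $\kappa>0$ with the following property. For every $\eta>0$ there are disjoint events $p,q,r$ with*

$$I(p;q)=0,\qquad H(p|r)\ge\kappa H(p)>0,\qquad H(p|q,r)\le\eta H(p). \qquad (13)$$

*Proof.* For a pair $g=(p,r)$ of left events and a pair $g'=(p',r')$ of right events, write $\varepsilon(g,g')=\varepsilon(p,r;p',r')$. By definition,

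$$\varepsilon(g,g')=H(p)H(p')+H(r)H(r')-I(p;r)I(p';r')-H(pp',rr').$$

Splitting $p\cup r$ into three disjoint events and using $R_d$, we see that this matrix has finite rank. By (8), it lies between 0 and each of $H(pr'|rr')$ and $H(rp'|rr')$. Hence

$$0\le\varepsilon(g,g')\le\min\{H(p|r),\,H(p'|r')\}.$$

If the matrix is not zero, choose an invertible submatrix $G=(\varepsilon(g_i,g'_j))$ of maximal size. Then

$$\varepsilon(g,g')=\sum_{i,j}\varepsilon(g,g'_j)\,(G^{-1})_{ji}\,\varepsilon(g_i,g').$$

In either case there is a constant $C\ge0$ such that

$$\varepsilon(g,g')\le C\,H(p|r)\,H(p'|r'). \qquad (14)$$

By shift invariance, (14) holds whenever $g$ lies entirely to the left of $g'$. Put $\kappa=1/(2C+2)$.

The triple of Lemma 4 has $b=0$ and $y<x$. From $j$ copies of it, form $(p_1\cdots p_j,\ \bigcup q_i,\ \bigcup r_i)$. By (7), its ratios are $0$, $x^j$ and $y^j$. So we may assume that $b=0$, $x>0$ and $y\le\eta x/2$.

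For the series triples of this triple, (8) and (14) give

$$x_{n+1}\ge x_n+x-(C+1)x_nx.$$

Thus $x_{n+1}\ge x_n+x/2$ as long as $x_n<\kappa$. At the first $n$ with $x_n\ge\kappa$, we have $x_n\ge nx/2$. By (9), $b_n=0$ and $y_n\le\eta x_n$. This series triple satisfies

$$I(p;q)=0,\qquad H(p|r)\ge\kappa H(p)>0,\qquad H(p|q,r)\le\eta H(p|r).$$

Finally, replace $q$ by $q\setminus(p\cup r)$ and $p$ by $p\setminus r$. Because $H(p\cap q)\le I(p;q)=0$, the values $H(p|r)$ and $H(p|q,r)$ do not change. The values $H(p)$ and $I(p;q)$ do not increase. Since $H(p|r)\le H(p)$, (13) follows. $\square$

### 4.3 Paths Across a Separator

Take finitely many triples $(p_i,q_i,r_i)$ on disjoint sets of variables. Suppose each consists of disjoint events and has $I(p_i;q_i)=0$. A word in the letters $p,q,r$ denotes the intersection of the corresponding events, so distinct words are disjoint.

Call a word with no $r$ a *vertex*, and a word with exactly one $r$ an *edge*. The endpoints of an edge are obtained by replacing its $r$ with $p$ and with $q$. A *subgraph* is a set of vertices and edges that contains the endpoints of its edges. We identify it with the union of its words.

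**Lemma 6** *Vertex-disjoint subgraphs $\Gamma_1,\Gamma_2$ satisfy $I(\Gamma_1;\Gamma_2)=0$.*

*Proof.* Put $h(v)=H(v)$ for a vertex, and $h(e)=H(e|\text{the endpoints of }e)$ for an edge. It suffices to show that $H(\Gamma)=\sum_{w\in\Gamma}h(w)$ for every subgraph. Adding the vertices first and then the edges gives the inequality $\le$. For the reverse inequality, we show that each word $w$ has increment at least $h(w)$ over all the other vertices and edges that can precede it in this order.

For a letter $w_j\in\{p_j,q_j\}$, let $\tilde w_j$ be the other of the two. Then $H(w_j|\tilde w_j)=H(w_j)$.

If $v$ is a vertex, every other vertex lies in $\bigcup_j\tilde v_j$. By (7), the increment of $v$ over this event is $\prod_jH(v_j)=h(v)$.

If $e$ is an edge with $r$ in position $i$, every vertex and every other edge lies in $p_i\cup q_i\cup\bigcup_{j\ne i}\tilde e_j$. By (7), the increment of $e$ over this event is

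$$H(r_i|p_i,q_i)\prod_{j\ne i}H(e_j)=h(e). \qquad\square$$

The final construction was suggested by the arbitrarily long indecomposable configurations in the four-subspace problem [9].

*Proof that 1 implies 2 in Theorem 1.* Suppose that 1 holds with dimension $d$ and that 2 fails. By Proposition 1 and Lemma 4, we may pass to a sequence with property $R_d$ to which Lemma 5 applies. Let $M=d+1$, and fix $\theta$ with $0<\theta<\kappa^{2M^2}/M!$.

Choose $2M$ triples satisfying (13), one after another. Take the parameter $\eta_k$ of the $k$-th so small that

$$\eta_k\prod_{j<k}\frac{H(q_j)}{H(p_j)}\le\frac{\theta}{2M}. \qquad (15)$$

Place them on disjoint sets of variables, with the odd-numbered triples on the left and the even-numbered triples on the right. On the $M$ left triples, define the words

$$v_j=q^jp^{M-j}\quad(0\le j\le M),\qquad e_j=q^j\,r\,p^{M-j-1}\quad(0\le j<M).$$

Define $v'_l$ and $e'_l$ on the right in the same way. Write $(j,l)$ for the vertex $v_jv'_l$, and put $z_0=(0,0)$.

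For $1\le i\le M$ and $0\le n<M$, let $E_{in}$ be the union of the following words:

- the edges $e_jv'_l$ with $l<n$ and $j\equiv l \pmod 2$;
- the edges $v_je'_l$ with $l<n$, $j\not\equiv l\pmod 2$ and $j\ne i$;
- the vertices $(i,l)$, for all $l$.

Consider the $M\times M$ matrix

$$L_{in}=H(z_0|E_{in})/H(z_0)\in[0,1].$$

*The rank of $L$ is at most $d$.* Given $i$, divide the left words into six classes: $v_0$; $v_i$; the other $v_j$ with $j$ even; the other $v_j$ with $j$ odd; the $e_j$ with $j$ even; and the $e_j$ with $j$ odd. In both $E_{in}$ and $E_{in}\cup z_0$, the right event paired with each class depends only on $n$. So each column of $L$ is a multiple of the difference of two columns of a matrix covered by $R_d$.

*Entries with $i\le n$ are at most $\theta$.* The edges of $E_{in}$ include the path

$$(0,0),\ (1,0),\ (1,1),\ (2,1),\ \dots,\ (i,i-1).$$

Its last vertex belongs to $E_{in}$. Its $k$-th edge $w_k$ joins vertices $z_{k-1}$ and $z_k$, where $z_k$ has $q$ in triples $1,\dots,k$ and $p$ in the rest. By (4) and (15),

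$$H(z_{k-1}|z_k,w_k)=\prod_{j<k}H(q_j)\cdot H(p_k|q_k,r_k)\cdot\prod_{j>k}H(p_j)\le\frac{\theta}{2M}H(z_0).$$

Adjoin the vertices of the path to $E_{in}$ in reverse order. This gives $L_{in}\le\theta$.

*Entries with $i=n+1$ are at least $\kappa^{2M}$.* By the parity conditions, the component of $z_0$ is the path $(0,0),(1,0),(1,1),\dots,(n,n)$. It contains no vertex $(i,l)$. By Lemma 6 and (3), deleting from $E_{in}$ all words outside this component does not change $H(z_0|E_{in})$. The words that remain are edges, so they lie in $\bigcup_kr_k$. By (7) and (13),

$$H(z_0|E_{in})\ge\prod_kH(p_k|r_k)\ge\kappa^{2M}H(z_0).$$

The entries with $i=n+1$ form the diagonal of $L$. Every term of its determinant other than the diagonal one contains an entry with $i\le n$. Therefore

$$\det L\ge\kappa^{2M^2}-M!\,\theta>0.$$

So $L$ has rank $d+1$, a contradiction. $\square$

## 5 Conjugate Representations

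A parametric representation need not be linear in its parameters. The following definition uses the operations of [14] and allows the parameters to hold information that the bounds do not reveal.

**Definition 3** *A* conjugate family *assigns to each finite set $S$ a topological space $\Theta(S)$, and to each $\theta\in\Theta(S)$ a 2-monotone lower probability $\underline P_\theta$ on $S$, with the following structure.*

1. *Each map $\pi:S\to T$ has a continuous marginalization $\pi_*:\Theta(S)\to\Theta(T)$. These respect identities and composition, and $\underline P_{\pi_*\theta}(B)=\underline P_\theta(\pi^{-1}B)$.*
2. *There is a continuous combination $\otimes:\Theta(S)\times\Theta(T)\to\Theta(S\times T)$. It is associative and commutative up to reordering of coordinates, and $(\pi\times\mathrm{id})_*(\theta\otimes\theta')=(\pi_*\theta)\otimes\theta'$.*
3. *Each precise distribution $\lambda$ on $S$ has a parameter $\theta_\lambda$ that depends continuously on $\lambda$.*

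**Theorem 2** *Suppose a conjugate family has $\Theta(\{1,\dots,8\})\subset\mathbb R^d$ for some $d$. Suppose also that*

$$\underline P_{\theta\otimes\theta'}(A\times B)=\underline P_\theta(A)\,\underline P_{\theta'}(B)$$

*for all $\theta,\theta',A,B$, and likewise for upper probabilities. Then every $\underline P_\theta$ is a belief function, and $\underline P_{\theta\otimes\theta'}$ is the Möbius product of $\underline P_\theta$ and $\underline P_{\theta'}$.*

*Proof.* The powers of $\tau=\theta\otimes\theta'$ define an independent sequence. Take $n$ eight-state separators whose rows in the matrix of Definition 2 are linearly independent. Regard them as maps $\sigma_1,\dots,\sigma_n$ from a common block of $N$ variables to $\{1,\dots,8\}$. For a distribution $\lambda$ on $\{1,\dots,n\}$, put

$$\phi(\lambda)=\sigma_*(\theta_\lambda\otimes\tau^{\otimes N}),\qquad\text{where }\sigma(i,x)=\sigma_i(x).$$

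In any combination of $\theta_\lambda$ with another parameter,

$$\overline P\Big(\bigcup_i\{i\}\times R_i\Big)=\sum_i\lambda_i\overline P(R_i).$$

Indeed, subadditivity and the upper product rule give $\le$. Superadditivity and the lower product rule, applied to the complement, give $\ge$.

By combining $\phi(\lambda)$ with powers of $\tau$, we can therefore recover the $\lambda$-mixture of the $n$ rows, and hence $\lambda$. So $\phi$ is a continuous injection of an $(n-1)$-simplex into $\mathbb R^d$. Invariance of domain gives $n\le d+1$.

The rank is thus finite, and by Theorem 1 the sequence is the Möbius power of a belief function. In $\tau\otimes\tau$, keep the first coordinate of one copy and the second coordinate of the other. The resulting marginal is $\underline P_{\theta\otimes\theta'}$, and both conclusions follow. $\square$

The product rule for the upper bound cannot be omitted.

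**Theorem 3** *There is a conjugate family with $\Theta(S)\subset\mathbb R^{|S|^4}$ that satisfies the product rule for lower probabilities and has a member that is not a belief function.*

*Proof.* Call a symmetric array $T:S^4\to\mathbb R$ *admissible* if every slice $T(w,x,\cdot,\cdot)$ is a positive semidefinite matrix. Let $\Theta(S)$ consist of the admissible arrays whose entries sum to 1, and put

$$\underline P_T(A)=\sum_{w,x,y,z\in A}T(w,x,y,z).$$

The quartic form $F$ with coefficient array $T$ satisfies

$$\partial_w\partial_xF(\xi)=12\sum_{y,z}T(w,x,y,z)\,\xi_y\xi_z\ge0.$$

By Euler's identity, its first derivatives are also non-negative when $\xi\ge0$. Hence $\underline P_T(A)=F(\mathbf 1_A)$ is increasing and 2-monotone.

Marginalize by summing over fibres in all four arguments, and combine by tensor product. A slice of a marginal is a sum of matrices $U^{\mathsf T}GU$, where $G$ is a slice of $T$. A slice of a product is a Kronecker product of slices. Both operations therefore preserve admissibility. Conditions 1 and 2 of Definition 3 and the lower product rule follow from the formulas. Diagonal arrays represent the precise distributions.

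On four states, define an array according to the pattern of repetitions among its arguments.

| Pattern | $aaaa$ | $aaab$ | $aabb$ | $aabc$ | $abcd$ |
|---|---|---|---|---|---|
| Entry | 16 | 8 | 8 | 2 | $-1$ |
| Number of entries | 4 | 48 | 36 | 144 | 24 |

Up to relabelling, it has two slices. Their quadratic forms are

$$4(2a+b+c+d)^2+2\big[(b-c)^2+(b-d)^2+(c-d)^2\big]$$

and

$$\tfrac12(4a+4b+c+d)^2+\tfrac32(c-d)^2.$$

So the array is admissible, and its entries sum to 1000. After normalization, $m(X)$ is the sum of the entries whose set of arguments is $X$. Thus $m(S)=-24/1000$. $\square$

This family also supports undirected models with overlapping cliques. Attach an admissible array to each clique $\mathbf C$ of a junction tree, and multiply the arrays entrywise. The product is admissible by the Schur product theorem. If its total is positive, it defines a 2-monotone joint lower probability after normalization.

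Let $E$ be an intersection of clique events. Let $Z_j$ be the sum of the product array with its first $j$ arguments restricted to $E$. Then

$$\underline P(E)=\frac{Z_4}{Z_0},\qquad \overline P(E)=\frac{4Z_1-6Z_2+4Z_3-Z_4}{Z_0}.$$

Each $Z_j$ is an ordinary sum-product computation [14] on four copies of every variable. When $\underline P(E)>0$, equation (1) therefore gives the exact posterior bounds of any clique event. The tables have size $|\Omega_{\mathbf C}|^4$, compared with $2^{|\Omega_{\mathbf C}|}$ for Möbius tables.

## 6 Conclusion

For stationary replicates of a 2-monotone model, with a 2-monotone joint, the results are as follows.

1. If both bounds multiply and exact linear messages have finite dimension on eight-state separators, the joint is the Möbius power of a belief function. The same holds for the continuous parametric messages of Theorem 2.
2. If both bounds multiply and the dimension is unrestricted, negative Möbius masses are possible, as in (5).
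3. If only the lower bound must multiply, negative Möbius masses are possible with messages of polynomial size.

Weakening the Markov condition of [4] to the two product rules does admit new models, but none of them has exact finite-dimensional messages in these senses. The results do not restrict approximate messages, messages tailored to one query, or joints that are not 2-monotone.

Two questions remain. The number eight comes from the proof and may not be the smallest possible. It is also not settled here whether the product rule for the upper bound alone suffices for Theorem 1.

## References

[1] K. Bérczi, B. Gehér, A. Imolay, L. Lovász, B. Maga, and T. Schwarcz. Matroid products via submodular coupling. *Proc. STOC*, 2025. arXiv:2411.02197.

[2] K. Bérczi, B. Gehér, A. Imolay, L. Lovász, C. Padró, and T. Schwarcz. Interaction between skew-representability, tensor products, extension properties, and rank inequalities in matroids. Preprint, 2025.

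[3] A. Chateauneuf and J.-Y. Jaffray. Some characterizations of lower probabilities and other monotone capacities through the use of Möbius inversion. *Mathematical Social Sciences*, 17, 1989.

[4] L. Chrisman. Propagation of 2-monotone lower probabilities on an undirected graph. *Proc. UAI*, 1996. arXiv:1302.3569.

[5] G. de Cooman, F. Hermans, A. Antonucci, and M. Zaffalon. Epistemic irrelevance in credal nets: the case of imprecise Markov trees. *Int. J. Approximate Reasoning*, 51, 2010.

[6] S. Destercke. Independence and 2-monotonicity: nice to have, hard to keep. *Int. J. Approximate Reasoning*, 54, 2013.

[7] E. Fagiuoli and M. Zaffalon. 2U: an exact interval propagation algorithm for polytrees with binary variables. *Artificial Intelligence*, 106, 1998.

[8] M. Freedman, L. Lovász, and A. Schrijver. Reflection positivity, rank connectivity, and homomorphism of graphs. *J. Amer. Math. Soc.*, 20, 2007.

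[9] I. M. Gelfand and V. A. Ponomarev. Problems of linear algebra and classification of quadruples of subspaces in a finite-dimensional vector space. *Colloq. Math. Soc. János Bolyai*, 5, 1972.

[10] P. Ghirardato. On independence for non-additive measures, with a Fubini theorem. *J. Economic Theory*, 73, 1997.

[11] F. Klawonn and E. Schwecke. On the axiomatic justification of Dempster's rule of combination. *Int. J. Intelligent Systems*, 7, 1992.

[12] L. Lovász. Flats in matroids and geometric graphs. In *Combinatorial Surveys*, Academic Press, 1977.

[13] D. D. Mauá, C. P. de Campos, A. Benavoli, and A. Antonucci. Probabilistic inference in credal networks: new complexity results. *J. Artificial Intelligence Research*, 50, 2014.

[14] P. P. Shenoy and G. Shafer. Axioms for probability and belief-function propagation. In *Uncertainty in Artificial Intelligence 4*, 1990.

[15] P. Walley and T. L. Fine. Towards a frequentist theory of upper and lower probability. *Annals of Statistics*, 10, 1982.
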